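# Buy-at-Bulk Facility Location with Hard Capacities: A Constant-Factor Approximation with Capacity Violation $1+\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study buy-at-bulk facility location when each facility can be opened once and has its own capacity. The network is metric, every edge offers the same $K$ cable types, and demands may be split. For every $\varepsilon\in(0,1/2]$ we give a deterministic polynomial-time algorithm that exceeds each facility capacity by a factor of at most $1+\varepsilon$. Its cost is $(1/\varepsilon)^{O(1)}$ times that of an optimal solution respecting all capacities. The ratio is independent of $K$, of the size of the network and of the capacities. To our knowledge, constant ratios were known only without facility capacities or for a single cable type.

**Keywords** Buy-at-bulk network design · Capacitated facility location · Approximation algorithm · LP rounding

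## 1 Introduction

An operator planning an access network chooses sites for its switches and lays cables from the customers to those sites. Large cables are cheaper per unit of bandwidth, so traffic should be merged. A site, however, can terminate only a limited amount of traffic, so merged traffic may have to be spread out again over many small sites. We study the problem that contains both effects.

In *buy-at-bulk facility location with hard capacities*, denoted by HBBFL, we are given a finite metric $(V,c)$. There are clients $D\subseteq V$ with demands $d_j\in\mathbb Z_{>0}$, and facilities $F\subseteq V$ with opening costs $\mu_i\ge0$ and capacities $u_i\in\mathbb Z_{>0}$. There are also $K$ cable types, each with a capacity and a positive cost $\sigma_k$ per unit length. A solution opens facilities, installs any number of cables on the edges, and sends all demand to open facilities so that facility $i$ receives at most $u_i$. Demand may be split, and traffic to different facilities may share a cable. We minimize the opening cost plus the cable cost, and we assume that the instance is feasible. All numbers are encoded in binary.

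As in [7], we work with *deep-discount* edge costs. Sending $x>0$ units along $e$ costs $c_ef(x)$, where
$$f(x)=\min_k(\sigma_k+\delta_kx),\qquad f(0)=0,\qquad \delta_k>0 .$$
If $\delta_k$ is $\sigma_k$ divided by the capacity of cable $k$, the cheapest cables for $x$ units cost between $f(x)/2$ and $f(x)$. Our results therefore hold in both models.

### Previous Work

Without facility capacities, Ravi and Sinha [19] gave an $O(K)$-approximation. Friggstad, Rezapour, Salavatipour and Soto [7] matched this bound by LP rounding, extending Talwar's framework [21], and asked for a constant. Zhao and Xiao [23] recently obtained one. Nematollahi and Vaz [17] gave an approximation scheme on trees.

With linear edge costs, HBBFL is capacitated facility location. Constant ratios for it are known by local search [18] and by LP rounding [2], and bicriteria roundings appear in [1, 20].

For one cable type, Chen and Chen [5] handled soft capacities and left hard capacities open. Zhao and Xiao [22] answered their question with a $2^{33}$-approximation that violates no capacity. This is the closest earlier work. For general $K$, the only approach we know is tree embedding [3, 6], which loses $O(\log|V|)$. We know of no constant ratio even if capacities may be exceeded by a constant factor.

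### Our Results

**Theorem 1** *For every $\varepsilon\in(0,1/2]$, a deterministic polynomial-time algorithm finds a solution of HBBFL in which each facility $i$ receives at most $(1+\varepsilon)u_i$. Its cost is at most $(1/\varepsilon)^{O(1)}$ times the optimum with the original capacities. The constant in the exponent is absolute.*

We do not remove the factor $1+\varepsilon$, so for $K=1$ the result of [22] is stronger. Our constants are large and not optimized.

The reduction in [23] uses the fact that traffic may stop at the nearest open facility. With capacities this fails already for a single client, which must choose a set of facilities as well as a network. A *collection at* a node $z$ is a set $I$ of facilities together with a flow bringing $u_i$ units from every $i\in I$ to $z$. Its capacity is $u(I)$, and its cost is $\mu(I)$ plus the cost of the flow. We need the following subroutine.

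**Theorem 2** *Fix $\theta\in(0,1]$. Suppose that every facility has capacity at most $W$, and that the total capacity is at least $\theta W$. In polynomial time one can find a collection at $z$ with capacity in $[\theta W/2,\,2W]$. Its cost is $O_\theta(1)$ times the minimum cost of a collection at $z$ with capacity at least $\theta W$.*

This is a bicriteria form of selective single-sink buy-at-bulk [3]; see [11] for the non-uniform version.

Section 2 derives Theorem 1 from Theorem 2. An optimal solution is cut into stars, and an LP guesses how far each client must reach in them. Guided by the LP, we aggregate the clients into requests. Each request is then served by one large facility or by a collection of small ones. As in [2, 22], a failure of the rounding yields a violated inequality. Section 3 proves Theorem 2 by replacing the fixed cost of each cable type, in turn, by prices on the facilities.

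## 2 Facility Location with Hard Capacities

### 2.1 Preliminaries

The function $f$ is nondecreasing, concave and subadditive, and $\varphi(x)=f(x)/x$ is nonincreasing. By concavity there is an integral optimal solution supported on a forest, and a flow to a single sink can be made a tree without increasing its cost. By Jensen's inequality, the expected cost of a random flow is at most the cost of its expected edge loads.

**Pruning.** Let $\Gamma$ be a large absolute integer constant. Add the type $(0,f(1))$, and replace every type with $\sigma_k\le\delta_k$ by $(0,2\delta_k)$. Round all positive coefficients up to powers of $\Gamma$ and delete dominated types. On $x\ge1$ this increases $f$ by a factor between $1$ and $2\Gamma$. That suffices, because the flows we construct are integral, or are bounded by constant multiples of integral flows.

The types are now $0,\dots,K$, with $\sigma_0=0$, $\sigma_{k+1}\ge\Gamma\sigma_k$ and $\delta_{k+1}\le\delta_k/\Gamma$. Put $\sigma_{K+1}=\infty$ and
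$$b_k=\sigma_k/\delta_{k-1},\qquad m_0=1,\qquad m_k=\sigma_k/\delta_k\quad(1\le k\le K).$$
The $m_k$ are nondecreasing integers and powers of $\Gamma$. Splitting the following sum at the type that attains $f(x)$ gives
$$\sum_{k=1}^{K+1}\min\{\sigma_k,\delta_{k-1}x\}\le 2f(x).\tag{1}$$

**Radii.** Given weighted points and $b>0$, let $R_p$ be the least radius such that the ball $B(p,R_p)$ has weight at least $b$. If there is no such radius, put $R_p=\infty$. Such radii go back to [16].

**Lemma 1** *(a) Let $E$ be a set of points with finite radii. We can choose centers in $E$ whose balls $B(v,R_v)$ are disjoint, and assign each $p\in E$ to a center $v$ with $c(p,v)\le4R_p$ and $R_v\le4R_p$. The points of $E$ in $B(v,R_v)$ are assigned to $v$.*

*(b) Let $T$ be a tree and let $w$ be any part of the weight. After discarding less than $2b$ of $w$, we have $\sum_pw_pR_p\le3\sum_pw_p\,c(p,T)+4b\,c(T)$.*

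*Proof* (a) Scan $E$ by increasing radius. Make $p$ a center unless some center lies within $4R_p$ of it; in that case assign $p$ to that center. Then reassign the points of $B(v,R_v)\cap E$ to $v$. Such a point has $R_p\ge R_v/4$, since otherwise an earlier center would lie within $2R_v$ of $v$.

(b) Project the points to an Euler tour of $T$. Cut $w$ into consecutive blocks of weight $2b$ and discard the remainder. Suppose a block spans an arc of length $a$ and has mean distance $\bar c$ to $T$. At least half of its weight is within $2\bar c$ of $T$, so its points satisfy $R_p\le c(p,T)+a+2\bar c$. Sum over the blocks. □

**Extraction.** Put $f_W(x)=f(x)+\varphi(W)x$. The *$W$-cost* of a collection is its cost under $f_W$. Note that $f_W(x)\le 3f(x)$ for $x\le2W$.

**Lemma 2** *Fix $\theta\in(0,1]$ and suppose that all capacities are at most $W$.*

*(a) From a collection $I$ with $u(I)\ge\theta W$ and $W$-cost at most $\lambda u(I)$, we can extract one with capacity in $[\theta W,2W]$ and cost $O_\theta(\lambda W)$.*

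*(b) If a random collection has expected capacity at least $2\theta W$ and expected $W$-cost $A$, then some collection of the facilities it may use has capacity in $[\theta W,2W]$ and cost $O_\theta(A)$.*

*Proof* (a) Make the flow a binary tree with the facilities at its leaves. Repeatedly cut off a lowest subtree of capacity at least $\theta W$. Each piece has capacity at most $2W$, and the pieces contain at least half of $u(I)$. Send each piece from its top to $z$ along the tree, at a rate of at most $\varphi(\theta W)\le\varphi(W)/\theta$ per unit. The total cost of the pieces is at most $(1+1/\theta)\lambda u(I)$. Take the piece with the least cost per unit of capacity.

(b) As long as we have selected capacity less than $\theta W$, some outcome adds new capacity at a $W$-cost of at most $A/(\theta W)$ per unit. Select such outcomes until the capacity reaches $\theta W$, and apply (a). □

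### 2.2 LP Modeling of HBBFL

We may assume that $\mathrm{OPT}>0$, and we search for a bound $B\ge\mathrm{OPT}$ by doubling. Fix an integral optimal solution on a forest. View the demand, and the capacity that this solution uses, as individual *demand units* and *supply units*.

A *star* $s$ consists of $n_s$ demand units, $n_s$ supply units, a hub node, and two trees that bring the two kinds of units to the hub. Let $C_s$ be the cost of the two trees.

**Lemma 3** *The units can be partitioned into stars with $\sum_sC_s=O(B)$. The constant is independent of $\Gamma\ge10$.*

*Proof* Let $x_e$ be the optimal flow on $e$. Count demand as positive and supply as negative. Before stage $k=1,\dots,K+1$, the units not yet in stars are packed into tokens of size $m_{k-1}$, each of one sign. The tokens lie on disjoint subtrees of the forest, each with total zero. For an edge $e$ of such a subtree, let $x'_e$ be the absolute total on one side of it. We maintain $|x'_e-x_e|\le5m_{k-1}$, with $x'=x$ for $k=1$.

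Call $e$ heavy if $x'_e\ge b_k$. Root each subtree and process the components of its heavy edges from the bottom up. If $e$ is the edge above a component, the component has total $\pm x'_e$. Move tokens of the majority sign with total size $x'_e$ across $e$. A token costs at most $2\delta_{k-1}$ per unit and per unit length. The move therefore costs at most $2\delta_{k-1}x'_e$ per unit length on $e$, and at most $2\sigma_k$ on each edge of the component. Afterwards every component has total zero.

If $k=K+1$, the components are single nodes, and each becomes a star. Otherwise, walk along an Euler tour of each component and pack consecutive tokens of equal sign into tokens of size $m_k$. The two remainders have equal size; carry them to the end of the tour, where they form a star. This costs $O(\sigma_k)$ per unit length on heavy edges. The values $x'_e$ have changed by at most $b_k+4m_k$, which preserves the invariant. The components are the subtrees of the next stage.

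A heavy edge has $x_e\ge b_k/2$, so it pays $O(\min\{\sigma_k,\delta_{k-1}x_e\})$. Any other edge pays $O(\min\{\sigma_k,\delta_{k-1}x_e\}+\sigma_{k-1})$, and it was heavy in stage $k-1$ if $k>1$. Now apply (1). □

Let $\ell_0=B/(f(1)d(D))$. Attach to the hub of each star $s$ a *tail* of length $\ell_s=C_s/f(n_s)+\ell_0$, which carries $n_s$ units. Every edge of the star carries at most $n_s$ units, so
$$\varphi(n_s)\cdot(\text{total length of the paths of all units of }s)\le C_s.\tag{2}$$
In particular, the mean path length of the supply units is at most $\ell_s$.

The *reach* of a demand unit is the length of its path plus $\ell_s$, rounded up to a value $2^a\ell_0$. There are polynomially many possible reaches. Let $P_k$ be the cost of all demand trees and tails under the function $\min\{\sigma_k,\delta_{k-1}x\}$. By (1), $\sum_kP_k=O(B)$.

Choose a random demand unit of client $j$, and a random supply unit of the same star. Let $x^*_{ji\ell}$ be the probability that the first has reach $\ell$ and the second belongs to facility $i$. Let $y^*$ indicate the open facilities. Then $(x^*,y^*)$ satisfies
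$$
\begin{aligned}
&\textstyle\sum_{i,\ell}x_{ji\ell}=1, &&\textstyle\sum_\ell x_{ji\ell}\le y_i\le1, &&\textstyle\sum_{j,\ell}d_jx_{ji\ell}\le u_iy_i,\\
&\textstyle\sum_i(c(j,i)-\ell)\,x_{ji\ell}\le0, &&\textstyle\sum_i\mu_iy_i\le B, &&x\ge0 .
\end{aligned}\tag{LP}
$$

### 2.3 Rounding Algorithm

The algorithm receives a point $(x,y)$ of (LP). It returns either a solution or an inequality that $x$ violates and $x^*$ satisfies.

For a set $G$ of clients, draw a triple $(j,i,\ell)$ with $j\in G$ with probability $d_jx_{ji\ell}/d(G)$. Let $r(G)$ be the least value with $\Pr[\ell\le r(G)]\ge1/2$. For a variable point $x'$, let $\chi_G(x')$ be the probability of $\ell\ge r(G)$ under $x'$. This function is linear in $x'$, and $\chi_G(x)\ge1/2$.

**Aggregation Phase** We move demand in stages, in the manner of [10]. A *group* is a set of clients whose demand has been brought to one node. Initially each client is a group. Some groups stop and become *requests*. Stage $k=1,\dots,K+1$ has three steps.

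*Step 1.* Compute the radii $R_G$ of the current groups for $b=b_k$. Every group with $r(G)\le R_G$ becomes a request. Cluster the other groups by Lemma 1(a) and move them to their centers.

A cluster with demand at least $b_k/2$ is merged into one group, called a *seed*. If a cluster is lighter, the ball of its center contains new requests with total demand at least $b_k/2$. Hand the demand of the cluster to these requests one at a time, giving each as much as its own demand until nothing is left.

Put $S_k=\delta_{k-1}\sum_Gd(G)\min\{R_G,r(G)\}$. In stage $K+1$ all radii are infinite, so all groups stop.

*Step 2.* Run timed moat growing [8, 14] on the seeds. A seed $G$ is alive before time $r(G)$. Each component $M$ that contains a live seed raises its dual variable $\gamma_M$ at unit rate, and tight edges merge components. At the end, keep only the edges needed to connect pairs of seeds that shared a component while both were alive. Put $Y_k=\sigma_k\sum_M\gamma_M$. The *leader* of $M$ is a seed of $M$ with the largest $r$.

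*Step 3.* A tree with demand less than $m_k/\Gamma$ is gathered at one node and becomes a request. In any other tree, push the demand towards a root, forming a group at each node where at least $m_k/\Gamma$ has accumulated. Send the remainder at the root to one of these groups. These groups enter stage $k+1$.

Let $\Xi_k$ be the total distance travelled so far by the demand units in groups entering stage $k+1$, with $\Xi_0=0$. Put $\Xi=\sum_k\delta_k\Xi_k$, $S=\sum_kS_k$ and $Y=\sum_kY_k$. Obtain a linear function $S(x')$ from $S$ by multiplying the term of each group $G$ by $\chi_G(x')$. Obtain $Y(x')$ from $Y$ by multiplying each $\gamma_M$ by $\chi_G(x')$, where $G$ is the leader of $M$. For a suitable constant $\kappa_1$, we test
$$S(x')\le\kappa_1(B+\Xi),\qquad Y(x')\le\kappa_1(B+\Xi+S)\tag{3}$$
at $x'=x$, and return a violated inequality if there is one.

For a request $z$, let $W_z$ be the demand of its own clients, and let $r_z$ be its value of $r$. Let $a_z$ be the cost of the moves that brought these clients to $z$. We also write $z$ for the node where the request lies. It must dispose of at most $2W_z$ units.

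Let $\psi_z(x')$ be the probability, for the clients of $z$, that $\ell\le r_z$ and $u_i\le W_z$. Call $z$ *small* if $\psi_z(x)\ge1/4$, and *large* otherwise.

**Large Request Phase** Assign each large request to one facility, using Lemma 6 below.

**Small Request Phase** A collection at $z$ is *admissible* if all its facilities have $u_i\le W_z$. For a large constant $\lambda$, we look for $\nu,p\ge0$ such that
$$\sum_z\nu_z\ge\lambda\Big(B+\sum_ip_i\Big),\qquad \nu_z\le\mathrm{cost}(I)+p(I).\tag{4}$$
Here $z$ ranges over the small requests, and $I$ ranges over admissible collections at $z$ with capacity in $[W_z/64,2W_z]$.

Run the ellipsoid method on (4). For each $z$, test only the collection returned by Theorem 2 with $\theta=1/32$ and opening costs $\mu+p$. Test nothing if the admissible facilities have total capacity less than $W_z/32$. If some $(\nu,p)$ passes all tests, return
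$$\sum_z\nu_z\big(\psi_z(x')-\tfrac18\big)\le\kappa_2\Big(B+\sum_ip_i\Big).\tag{5}$$
The point $x$ violates (5) when $\lambda>8\kappa_2$.

Otherwise the generated constraints are infeasible. By LP duality there are then random admissible collections $J_z$ such that
$$W_z/64\le u(J_z)\le2W_z,\qquad\sum_z\Pr[i\in J_z]\le\lambda\ \ \forall i,\qquad\sum_z\mathbb E\,\mathrm{cost}(J_z)\le\lambda B.\tag{6}$$

In this case, process the small requests by increasing $W_z$. A facility is *saturated* once $C$ requests have chosen it, where $C$ is a large constant. Request $z$ chooses a collection $I_z$ by applying Theorem 2, with $\theta=1/512$, to the unsaturated facilities with $u_i\le W_z$. It sends its demand to $I_z$ in proportion to the capacities.

### 2.4 Analysis

**Lemma 4** *For some $\kappa_1$ independent of $\Gamma$, the point $x^*$ satisfies (3).*

*Proof* Fix a stage $k$. Call a demand unit of a group $G$ *good* if its reach is at least $r(G)$. Thus $\chi_G(x^*)$ is the fraction of good units in $G$.

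For a star $s$, let $T$ consist of its hub and the edges of its demand tree that carry at least $b_k$ units. Apply Lemma 1(b) to $T$ and the good units of $s$, each placed at the location of its group. The distance from this location to $T$ is at most the distance the unit has travelled plus the length of its path to $T$.

At most $\min\{2b_k,n_s\}$ units are discarded. For each of them, $r(G)$ is at most twice the sum of $c(T)$, $\ell_s$ and the length of its path to $T$. Summing over the stars, stage $k$ contributes $O(P_k+\delta_{k-1}\Xi_{k-1})$ to $S(x^*)$.

For the second inequality, let every seed pick one of its units uniformly at random. Each unit is picked with probability at most $2/b_k$. For a star $s$, consider the seeds that picked a good unit of $s$. Let $Z_s$ consist of an edge from each such seed to the client of its unit, the paths of these units, and the tail. If there is no such seed, $Z_s$ is empty.

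Consider the components whose leader is one of these seeds. Those that separate these seeds have total dual at most the length of a minimum spanning tree on them, hence at most $2c(Z_s)$. Those that contain all of them form a chain and stop growing by time $2c(Z_s)$. So stage $k$ contributes at most
$$4\sigma_k\,\mathbb E\sum_sc(Z_s)\le 8\,(P_k+\delta_{k-1}\Xi_{k-1}+4S_k)$$
to $Y(x^*)$. Sum over $k$. □

**Lemma 5** *If $x$ satisfies (3), the aggregation phase costs $O(B)$, and $\sum_z(a_z+f(W_z)r_z)=O(B)$.*

*Proof* In Step 2, no component without a live seed is a leaf of the kept forest at any time. The degree argument of [8] therefore bounds the length of the forest by $2\sum_M\gamma_M$. Live seeds of different final trees never share a component. Hence the largest values of $r$ in the final trees sum to at most $\sum_M\gamma_M$.

Step 3 uses each edge for at most two moves, each carrying less than $m_k/\Gamma$. Thus
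$$\delta_k\Xi_k\le(\delta_{k-1}\Xi_{k-1}+4S_k+4Y_k)/\Gamma .$$
It follows that $\Xi\le4(S+Y)/(\Gamma-1)$. By (3), $S\le2\kappa_1(B+\Xi)$ and $Y\le2\kappa_1(B+\Xi+S)$. For $\Gamma$ large in terms of $\kappa_1$, these inequalities give $S+Y=O(B)$.

A group entering stage $k$ has $\varphi(d(G))\le(\Gamma+1)\delta_{k-1}$. So Step 1 costs $O(S_k)$; the one partial hand-over from a cluster is bounded by the cost of moving the entire cluster. The requests of Step 1 contribute $O(S_k)$ to $\sum_zf(W_z)r_z$.

Step 3 costs $O(Y_k)$. Its requests have $f(W_z)\le2\sigma_k$, and $r_z$ is at most the largest $r$ among their seeds, so they contribute $O(Y_k)$. □

**Lemma 6** *The large requests can be served at cost $O(B)$, with load $O(u_i)$ on each facility $i$.*

*Proof* The mean distance from $z$ to its own demand is at most $a_z/f(W_z)$. Let $\rho_z$ be $8(r_z+a_z/f(W_z))$, rounded up to a power of $4$. By (LP) and Markov's inequality, with probability at least $1/8$ the triple of $z$ has $u_i>W_z$ and $c(z,i)\le\rho_z$. Let $\xi_z$ be the distribution of $i$ conditioned on this event, and put $\bar y=8y$. Then
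$$\xi_{zi}\le\bar y_i,\qquad\sum_zW_z\xi_{zi}\le u_i\bar y_i .$$
By Lemma 5, it suffices to assign each $z$ to one facility within distance $O(\rho_z)$, with opening cost $O(B)$ and loads $O(u_i)$.

Facility $i$ has class $t$ if $2^t\le u_i<2^{t+1}$. Class $t$ is *dense* for $z$ if its facilities within $13\rho_z$ of $z$ have $\bar y$-mass at least $1$. Otherwise it is *sparse* for $z$.

*Case 1: requests for which $\xi_z$ gives at least $1/2$ to dense classes.* For each class $t$, scan by increasing radius the requests for which $t$ is dense. Make $z$ a center unless a center lies within $52\rho_z$. Give each facility of class $t$ to its nearest center. Center $v$ receives all of them within $13\rho_v$, so it receives mass at least $1$.

Sort the facilities of $v$ by distance from $v$, and cut their mass into consecutive blocks of size $1$; the last block may be smaller. Open the cheapest facility of each full block. Redirect the fractional assignments of each block to the facility of the preceding block, and those of the first block to its own facility.

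If $\xi_{zi}>0$ and $i$ was given to $v$, then $c(i,v)\le53\rho_z$. The separation of the centers also gives $\rho_v\le3\rho_z$. So all new distances are $O(\rho_z)$. A facility lies in at most nine blocks, so its load is $O(u_i)$. The opening cost is at most $\sum_i\mu_i\bar y_i$.

Scale each request's assignment by a factor of at most $2$ so that it sums to $1$. By [15], it can be made integral within its support while increasing each load by at most one request. Such a request has size at most $2u_i$.

*Case 2: the other requests.* Let $t(z)$ be the median of the sparse classes under $\xi_z$. Then $\xi_z$ gives at least $1/4$ to sparse classes at most $t(z)$, and at least $1/4$ to classes at least $t(z)$. We first open facilities so that each $z$ has one of class at least $t(z)$ within $6\rho_z$. This is a priority covering problem in the sense of [4].

For each radius $\rho$, scan the requests of that radius by decreasing $t(z)$. Keep $z$ unless a kept request of that radius lies within $4\rho$. For kept requests, in order of increasing radius, let $U_z$ be the union of $B(z,\rho_z)$ and all earlier sets meeting this ball. By induction, $U_z\subseteq B(z,2\rho_z)$ and the sets form a laminar family.

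Require an open facility of class at least $t(z)$ in each $U_z$. Drop every requirement that is implied by one for a descendant set. The remaining thresholds increase towards the roots, so each facility satisfies the requirements on one upward path of the laminar forest. The covering matrix is therefore a network matrix. Since $4\bar y$ is feasible, we can find an integral solution of cost $O(B)$.

Assign each $z$ to an open facility of class at least $t(z)$ within $6\rho_z$. Fix such a facility $i$ and a class $t$. Among the requests assigned to $i$ for which $t$ is sparse, let $z^*$ have the largest radius. The supports of all these requests lie within $13\rho_{z^*}$ of $z^*$. Together they therefore place fractional load less than $2^{t+1}$ on class $t$. Summing over $t$ up to the class of $i$ shows that the requests assigned to $i$ have total size at most $16u_i$. □

**Lemma 7** *For a suitable constant $\kappa_2$, the point $x^*$ satisfies (5).*

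*Proof* Fix a small request $z$ and write $W=W_z$. We construct a random admissible collection at $z$.

Every star $s$ independently picks one of its demand units uniformly at random. It is *activated* if this unit belongs to a client of $z$ and has reach at most $r_z$. Let $n_{zs}$ be the number of such units in $s$, and let $n_{is}$ be the number of supply units of $i$ in $s$.

An activated star takes each facility $i$ with $u_i\le W$ with probability $n_{is}/u_i$. The full capacity of $i$ is routed along the supply tree to the hub, then directly to the client of the picked unit, and then along that client's moves to $z$. A facility taken more than once is used once.

The expected number of times that $i$ is taken is $\sum_s(n_{zs}/n_s)(n_{is}/u_i)$. Even summed over all $z$, this is at most $y_i^*$. By independence, the expected capacity is at least $W\psi_z(x^*)/2$.

An activated star delivers at most $n_s$ units in expectation, and the expected amount passing through client $j$ is at most $d_j$. By Jensen's inequality and (2), the expected cost of the flow under $f_W$ is at most
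$$\sum_s\frac{n_{zs}}{n_s}C_s+\sum_{\text{units}}\varphi(n_s)\cdot(\text{path length})+f(W)r_z+2a_z .$$
The second sum is over the units counted by the $n_{zs}$. By (2) and Lemmas 3 and 5, these bounds sum to $O(B)$ over all $z$. The expected opening costs, taken as $\mu+p$, sum to at most $B+\sum_ip_i$.

If $\psi_z(x^*)<1/8$, the term of $z$ in (5) is nonpositive. Otherwise Lemma 2(b) gives a collection of capacity at least $W/32$ whose cost is within a constant factor of the expected $W$-cost above. Since $(\nu,p)$ passed the test, Theorem 2 bounds $\nu_z$ by a constant times this cost. □

The next lemma adapts the idea of comparing a greedy algorithm that has extra capacity with an optimum that has none [12]. With concave costs, the rerouting must use whole collections.

**Lemma 8** *If (6) holds and $C$ is large enough, every small request finds a collection, and $\sum_z\mathrm{cost}(I_z)=O(B)$.*

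*Proof* Consider the turn of a request $z_0$. Put $W=W_{z_0}$, and let $\Sigma$ be the set of saturated facilities. Let $w_z=W_z/128$, and assume $C\ge1024\lambda$. For all requests $z$ up to and including $z_0$, we define random collections $N_z$ at $z$ that avoid $\Sigma$. Start with $N_z=\emptyset$ and repeat the following update for all $z$ at once.

Draw $J_z$ and keep $J_z\setminus\Sigma$. Independently for each request $z'$ before $z_0$, *call* $z'$ through at most one facility. Each $i\in J_z\cap\Sigma\cap I_{z'}$ is used for the call with probability $2u_i/(Cw_{z'})$; these probabilities sum to at most $512/C$. On a call, add an independent copy of the previous $N_{z'}$, routed from $z'$ directly to $i$ and then along the tree of $J_z$. Finally, replace the result by $\emptyset$ with the least probability that makes $\mathbb E\,u(N_z)\le w_z$.

Summed over $z$, the probability of calling $z'$ is at most $512\lambda/C\le1/2$. By induction, $\sum_z\Pr[i\in N_z]\le2\lambda$ for each $i$. Thus, given $J_z$, each facility lies in at most one added copy in expectation. The union of the copies therefore retains at least half of their total capacity in expectation.

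Write $\mathbb E\,u(N_z)=(1-e_z)w_z$ for the previous collections. For $i\in\Sigma$, let $\bar e_i$ be the mean of $e_{z'}$ over the $C$ requests that chose $i$. For other facilities put $\bar e_i=0$. Given $J_z$, the expected capacity before the final replacement is at least $\frac12\sum_{i\in J_z}u_i(1-\bar e_i)$. Since $u(J_z)\ge2w_z$, the new values $e'_z$ satisfy
$$\sum_zw_ze'_z\le\frac\lambda2\sum_iu_i\bar e_i\le\frac{128\lambda}{C}\sum_{z'}w_{z'}e_{z'} .$$
So all $e_z$ tend to zero, and eventually $\mathbb E\,u(N_{z_0})\ge W/256$. By Lemma 2(b), request $z_0$ can choose a collection.

It remains to bound the cost. Using the final choices $I_{z'}$, define
$$M_{zz'}=\sum_{i\in I_{z'}}\Pr[i\in J_z]\frac{2u_i}{Cw_{z'}},\qquad
g_z=\sum_{z'}\sum_{i\in I_{z'}}\Pr[i\in J_z]\frac{4u_i}{C}\varphi(w_{z'})\,c(z',i).$$
The columns of $M$ sum to at most $1/2$. As in (2), $\varphi(2W_{z'})\sum_{i\in I_{z'}}u_ic(z',i)\le\mathrm{cost}(I_{z'})$. Hence $\sum_zg_z\le(1024\lambda/C)\sum_z\mathrm{cost}(I_z)$.

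In an update, the expected amount entering the tree of $J_z$ at $i$ is at most $2u_i$. The direct edges have expected $W$-cost at most $g_z$. So, at every turn, the expected $W$-cost of $N_z$ is at most $A_z$, where $A$ is the nonnegative solution of
$$A_z=6\,\mathbb E\,\mathrm{cost}(J_z)+g_z+\sum_{z'}M_{zz'}A_{z'} .$$
Lemma 2(b) and Theorem 2 give $\mathrm{cost}(I_z)\le\alpha A_z$, for a constant $\alpha$ independent of $C$. Therefore
$$\sum_z\mathrm{cost}(I_z)\le\alpha\Big(12\lambda B+\frac{2048\lambda}{C}\sum_z\mathrm{cost}(I_z)\Big).$$
Take $C\ge4096\alpha\lambda$. □

### 2.5 Proof of Theorem 1

A small request places load at most $2048u_i$ on each facility it chooses. By Lemmas 5, 6 and 8, a successful rounding therefore costs $O(B)$ and has loads $O(u_i)$.

The inequalities (3) and (5) depend on $x$ only through discrete choices, so they form a finite family with polynomial encoding length. If $B\ge\mathrm{OPT}$, they all hold at $x^*$ by Lemmas 4 and 7. The ellipsoid method [9] then cannot report infeasibility, and it reaches a successful rounding in polynomial time. Thus, for absolute integers $\alpha$ and $\zeta$, we can find a solution of cost at most $\alpha\,\mathrm{OPT}$ with loads at most $\zeta u_i$.

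We now reduce the violation, working with the original $f$. Divide this solution by $\zeta$. It then respects the capacities and serves a $1/\zeta$ fraction of every demand. Subtract the served demand and the used capacity, rescale to integers, and repeat.

Each round multiplies the optimum by at most $1+\alpha$; compare [22, Lemma 1]. Indeed, decompose the difference between an optimal flow and the flow just installed, and keep the paths that start at clients. These paths serve the remaining demand within the remaining capacities. They use only facilities of the optimal solution, and their cost is bounded by subadditivity.

After $T=\lceil\zeta\ln(1+1/\varepsilon)\rceil$ rounds, every client has been served the same fraction of its demand, and this fraction is at least $1/(1+\varepsilon)$. Scale the total flow up so that it serves all demand. The loads are at most $(1+\varepsilon)u_i$, and the cost is at most $(1+\varepsilon)(1+\alpha)^T\,\mathrm{OPT}=(1/\varepsilon)^{O(1)}\mathrm{OPT}$. □

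## 3 Collecting Capacity at One Node

In this section each facility $j$ is a point of weight $u_j$ with a *price* per unit. Initially the price is $\mu_j/u_j$. For each cable type in turn, we raise the prices enough to pay its fixed cost. The increases must be measured against the optimum's cost for that type alone, since otherwise the ratio would grow with $K$.

### 3.1 Covering by Short Paths

We start with a variant of the prize-collecting algorithm of [8] in which every output path is paid for by its own points.

**Lemma 9** *Given points with positive prizes and a length $\ell>0$, we can compute disjoint paths of length at most $72\ell$ and payments $\bar\alpha_v\ge0$ with the following properties.*

1. *No point pays more than its prize, and points outside the paths pay their entire prize.*
2. *The points of each path pay at least $\ell$ in total.*
3. *Every set $Z$ of points satisfies $\bar\alpha(Z)\le\mathrm{MST}(Z)+\ell$.*

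*Proof* Grow moats from singleton components. A component is *active* if it is not frozen and one of its points has unspent prize. An active component raises its dual at unit rate, at the expense of such points. Its *payers* are the points with unspent prize when it is formed. A tight edge from an active component to an unfrozen one merges the two.

A subtree of a component $M$ is *closed* if it contains the payers of every past or present component that it meets. Let $M[a]$ be the smallest closed subtree containing $a$. An active component $M$ freezes in three cases, and each case produces a tree called an *ear*.

(i) Some $M[a]$ has length at least $2\ell$. The ear is $M[a]$.

(ii) The time is $\ell$. The ear is $M[a]$ for an arbitrary $a$.

(iii) An edge $aa'$ to a frozen component $M'$ becomes tight. Let $A$ be the closed subtree of $M'$ already covered by ears. The ear consists of $M[a]$, the edge $aa'$, and the new part of $A\cup M'[a']$. The two components are not merged.

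In case (iii), the new part is empty or is a single branch attached at a point $b\in A$. Indeed, $A$ together with the branch containing $a'$ is already closed. If the new part is empty, put $b=a'$. The *parent* of the ear is the ear that first covered $b$. The ears of cases (i) and (ii) are roots.

After a merge, each $M[a]$ lies in the union of three earlier subtrees of this form and one edge. Edges have length at most $2\ell$. So $c(M[a])\le8\ell$ always, and every ear has length at most $12\ell$.

Next we bound lengths by payments. Contract in $M[a]$ the components existing at some earlier moment. An inactive leaf must contain $a$, since otherwise deleting it would leave a closed subtree. The degrees of the active nodes thus sum to at most twice their number, and all their payers lie in $M[a]$. Hence $c(M[a])\le2\bar\alpha(M[a])$.

For the branch in case (iii), the same count has one more exceptional node, the one containing $b$. The length of the branch is therefore at most twice its payments plus the current time $t$. Moreover $\bar\alpha(M[a])\ge t$, because a point with unspent prize has been in an active component throughout, and $c(a,a')\le2t$.

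It follows that every ear has length at most five times the payments of its new points, and that root ears pay at least $\ell$. Give each ear the weight $\min\{\ell,\text{its payments}\}$. Its length is at most $12$ times its weight.

Process the forest of ears from the leaves. At each ear, combine the leftovers of its children, and cut off parts of weight in $[\ell,2\ell)$ for as long as possible. Then add the ear itself to what remains, and cut this off if its weight is at least $\ell$. Nothing remains at a root. Each part, together with the ear where it was cut, is connected and has length at most $36\ell$. Doubling and shortcutting gives its path.

Every point with unspent prize is covered, which gives property 1. For property 3, the duals separating $Z$ sum to at most $\mathrm{MST}(Z)$, and those containing $Z$ sum to at most $\ell$. □

A *line* $Q$ is a path together with a set of member facilities. Each member $j$ is attached to a node of the path, its *anchor*, at distance $e_j$.

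**Lemma 10** *Given facilities and positive numbers $\delta,\Delta,\Phi$ and $\ell\ge\Delta/\delta$, we can compute lines with disjoint member sets, lengths at most $72\ell$ and $e_j\le4\Delta/\delta$, together with shares $\alpha_j\in[0,2\Delta]$. A facility on no line has $\alpha_j\ge\Delta$. Every line $Q$ satisfies*
$$\Phi+\delta\sum_{j\in Q}u_je_j\le4\sum_{j\in Q}u_j\alpha_j .\tag{7}$$
*For an absolute constant $\kappa_3$, every set $X$ of facilities and every tree $T$ satisfy*
$$\sum_{j\in X}u_j\alpha_j\le\kappa_3\Big(\frac{\Phi}{\ell}c(T)+\Phi+\delta\sum_{j\in X}u_jc(j,T)\Big).\tag{8}$$

*Proof* Put $s=\Phi/\ell$ and compute the radii for $b=s/\delta$. Cluster the facilities with $R_j\le\Delta/\delta$ by Lemma 1(a), and add to each cluster the other facilities in the ball of its center. Each cluster $X_v$ has weight at least $b$. Its members are at distance $e_j\le4\min\{R_j,\Delta/\delta\}$ from its center $v$.

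Apply Lemma 9 to the centers, with prizes $\Delta u(X_v)/s$. The members of a resulting path are the facilities in the clusters of its centers. Put
$$\alpha_j=\min\{\Delta,\delta R_j\}+s\bar\alpha_v/u(X_v)\qquad(j\in X_v),$$
and put $\alpha_j=\Delta$ for facilities in no cluster. All claims except (8) follow directly.

Lemma 1(b) gives (8) for the terms $\min\{\Delta,\delta R_j\}$, because $b\Delta\le\Phi$. It therefore also bounds $\delta\sum u_je_j$ over the clustered facilities of $X$.

For the other terms, let $\phi_v=u(X\cap X_v)/u(X_v)$. Apply property 3 to the centers whose $\phi_v$ exceeds a uniformly random threshold in $[0,1]$. This gives
$$\sum_v\phi_v\bar\alpha_v\le2c(T)+2\sum_v\phi_vc(v,T)+\ell .$$
Finally, $s\phi_vc(v,T)\le\delta\sum_{j\in X\cap X_v}u_j(c(j,T)+e_j)$. □

### 3.2 Pricing Algorithm

Fix $\Lambda>0$ and a type $k$. Write $\sigma=\sigma_k$, $\delta=\delta_{k-1}$, $\delta'=\delta_k$ and $r=\Lambda/\delta'$. Given prices $\pi_j\ge0$, we compute new prices $\tau_j\ge\pi_j$, which may be infinite.

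We use absolute constants $L$ and $\beta\ge36$, chosen in Lemma 13, and we take $\Gamma\ge\beta$. Let $U$ be the total capacity, let $\Delta_h=2^{-h}\Lambda$, and let $H\ge1$ be least such that $UL\Delta_H\le\sigma r$.

**Line Phase** For each depth $h=1,\dots,H$, divide $[0,\Lambda)$ into $2^h$ windows of length $\Delta_h$. For each nonempty window, apply Lemma 10 to the facilities whose prices lie in it, with
$$\Delta=\Delta_h,\qquad\ell=\Delta_h/(\beta\delta'),\qquad\Phi=2^h\sigma r .$$
A facility lies on at most one line of each depth. Lay each path out on $[0,r]$, and subdivide $[0,r]$ dyadically down to intervals of length at most $\sigma r/(4\delta'U)$. The members of an interval are those anchored in it.

**Payment Phase** Time increases continuously. Facility $j$ *enters* a line $Q$ containing it at time $\pi_j^Q=\pi_j+4\delta e_j$. It keeps paying until it is *released*, and its release time is $\tau_j$. At time $t$, an interval $I$ of $Q$ has the account
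$$A_I(t)=\sum_{j\in I}u_j\big(\min\{t,\tau_j\}-\pi_j^Q\big)^+ .$$

Suppose that $Q$ has depth $h$. Let $a_I$ be the first time at which the members of $I$ that have entered and satisfy $e_j\le|I|$ have weight at least $2^h\sigma/\delta'$. If this never happens, put $a_I=\infty$.

Put $t_I=a_I-16\delta'|I|$, except that $t_I=\infty$ for the shortest intervals. If $\hat I$ is the parent of $I$, then $t_{\hat I}\le t_I$. Interval $I$ is *pending* during $[t_{\hat I},t_I]$, and the root interval is pending during $(-\infty,t_I]$.

Interval $I$ *fires* at the first time $s_I$ at which it is pending and $A_I\ge38\cdot2^h\sigma|I|$. It then schedules each member $j$ for release at time
$$\max\{\pi_j^Q,\ s_I+4\delta'|I|+\delta e_j\}.$$
A facility is released at the earliest time scheduled by any of its lines. A facility on no line gets $\tau_j=\infty$.

Only polynomially many intervals have members, so the process can be simulated in polynomial time.

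### 3.3 Analysis

**Lemma 11** *Every line $Q$ of depth $h$ satisfies $\sum_{j\in Q}u_j(\tau_j-\pi_j)=O\big(2^h\sigma r+\delta\sum_{j\in Q}u_je_j\big)$.*

*Proof* Put $\Theta=38\cdot2^h\sigma$. Descend from the root interval, stopping at intervals that fire or remain pending forever. The stopping intervals partition the line. One that never fires has an account less than $\Theta|I|$ at all times.

Suppose that a stopping interval $I$ fires. Then $A_I(s_I)\le2\Theta|I|$. Indeed, either its account has just reached the threshold, or $s_I=t_{\hat I}$ and the parent had not reached its own threshold at that time.

After $s_I$, member $j$ pays at most $4\delta'|I|+\delta e_j$ more per unit. This is at most $2\delta e_j$ if $e_j>|I|$. A member entering at or after time $s_I+4\delta'|I|$ pays at most $\delta e_j$.

Unless $I$ is a shortest interval, the remaining members entered before $a_I$ and so weigh less than $2^h\sigma/\delta'$. The terms $4\delta'|I|$ then cost at most $4\cdot2^h\sigma|I|$. Over all shortest intervals these terms cost at most $\sigma r$. Sum over the partition and add $\sum_ju_j(\pi_j^Q-\pi_j)$. □

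The next lemma shows that the new prices pay for cables of type $k$.

**Lemma 12** *Let $V'\subseteq V$ be nonempty, and let $p:V\to(-\infty,\Lambda]$ be $2\delta'$-Lipschitz. We can compute $V''\supseteq V'$, and edges $E$ within $V''$ connecting each of its nodes to $V'$, such that*
$$\sum_ju_j\big(p(j)-\pi_j-3\delta c(j,V'')\big)^+-\sigma c(E)\ \ge\ \sum_ju_j\big(p(j)-\tau_j-2\delta'c(j,V')\big)^+ .$$

*Proof* Put $p^-=p-2\delta'c(\cdot,V')$. This function is $4\delta'$-Lipschitz. For every $j$ with $p^-(j)>\tau_j$, take the interval $I$ that released it and mark the parent $\hat I$. If $I$ is the root interval, mark $\hat I=I$.

For each maximal marked interval $\hat I$, choose one such pair $(j,I)$ and let $a$ be the anchor of $j$. Buy the subpath in $\hat I$, and an edge from $a$ to $V'$ of length $\rho=c(a,V')$. This costs at most $\sigma(2|I|+\rho)$. Let $V''$ consist of $V'$ and the nodes bought.

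The release rule gives $p^-(a)\ge s_I+4\delta'|I|$. Hence every member $i$ of $I$ satisfies $s_I\le p^-(i)+\delta e_i$.

For a member $i$ of $\hat I$, put $\pi'_i=\pi_i+3\delta e_i$ and define
$$g_i=\big(\min\{p^-(i),\tau_i\}-\pi'_i\big)^+,\qquad g'_i=\big(p(i)-\max\{p^-(i),\pi'_i\}\big)^+ .$$
Let $h$ be the depth of the line. We claim that $2^{-h}\sum_{i\in\hat I}u_i(g_i+g'_i)$ pays for the purchase.

First, $2^{-h}\sum_iu_ig_i\ge2^{-h}A_I(s_I)\ge38\sigma|I|$. This suffices if $\rho\le36|I|$. That case includes the root interval, because $p^-(a)>0$ implies $\rho\le r$.

Otherwise $a_{\hat I}\le s_I+32\delta'|I|$. The members that determine $a_{\hat I}$ weigh at least $2^h\sigma/\delta'$ and lie within $4|I|$ of $a$. Each of them satisfies
$$p(i)-p^-(i)\ge2\delta'(\rho-4|I|),\qquad p(i)-\pi_i^Q\ge2\delta'\rho-36\delta'|I| .$$
So $g'_i\ge\delta'\rho$ for these members, and they pay the remaining $\sigma\rho$. This proves the claim.

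For a facility $i$ and a purchase containing it, the numbers $g_i$, $g'_i$ and $(p^-(i)-\tau_i)^+$ are the lengths of three nonoverlapping subintervals of $[\pi_i+3\delta c(i,V''),\,p(i)]$. For the last number, note that whenever it is positive, the anchor of $i$ on its releasing line has been bought. Each facility takes part in at most one purch per depth, and $\sum_h2^{-h}\le1$. Summing over the facilities proves the lemma. □

The converse bound uses the potential $v(x)=(x^+)^5/\Lambda^4$. Its flatness near zero compensates for the many windows, and the larger fees, at large depths.

**Lemma 13** *For every tree $T$ and every $2\beta\delta'$-Lipschitz function $p\le\Lambda$,*
$$\sum_ju_j\,v\big(p(j)-\tau_j\big)\ \ge\ \sum_ju_j\,v\big(p(j)-\pi_j-\beta\delta c(j,T)\big)-O\big(\sigma c(T)+\sigma r\big).$$

*Proof* Put $x_j=p(j)-\pi_j$, and let $X=\{j:x_j>\beta\delta c(j,T)\}$. Only facilities in $X$ contribute to the sum on the right. Those with $x_j<L\Delta_H$ contribute at most $\sigma r$ in total.

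Let $X_h$ consist of the facilities $j\in X$ with $L\Delta_h\le x_j<2L\Delta_h$, together with all members of their lines of depth $h$. Two members of such a line are at distance at most $80\Delta_h/(\beta\delta')$, and their prices lie in one window. So their values $x_j$ differ by at most $161\Delta_h$. For $L\ge322$, every $j\in X_h$ thus has $x_j\in[L\Delta_h/2,\,3L\Delta_h]$, and each facility belongs to at most three sets $X_h$.

Put $\omega_h=(L2^{-h})^4$, and let $\alpha^h_j$ be the shares at depth $h$. On the relevant range, $v'\le405\omega_h$. For facilities on lines, Lemma 11 and (7) bound the price increases by the shares. A facility of $X_h$ on no line of depth $h$ belongs to $X$ and has $v(x_j)\le32L\omega_h\alpha^h_j$. Hence, for a constant $\kappa_4$ independent of $L$ and $\beta$,
$$\sum_{j\in X_h}u_j\big(v(x_j)-v(p(j)-\tau_j)\big)\le\kappa_4\omega_h\Big(\sum_{j\in X_h\setminus X}u_j\alpha^h_j+L\sum_{j\in X_h\cap X}u_j\alpha^h_j\Big).\tag{9}$$

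A facility $j\in X_h\setminus X$ has $v(x_j)\ge L\omega_h\alpha^h_j/64$, and it contributes nothing to the right side of the lemma. For $L\ge192\kappa_4$, its value $u_jv(x_j)$ covers its at most three terms in (9).

For the facilities of $X_h\cap X$, apply (8) in each of the $2^h$ windows. The second part of (9) is then at most
$$\kappa_3\kappa_4L\,\omega_h\Big(8^h\beta\sigma c(T)+4^h\sigma r+\delta\sum_{j\in X_h\cap X}u_jc(j,T)\Big).$$
Since $\omega_h=L^416^{-h}$, the first two terms sum over $h$ to $O(\sigma c(T)+\sigma r)$.

By convexity, every $j\in X_h\cap X$ satisfies
$$v(x_j)-v\big(x_j-\beta\delta c(j,T)\big)\ge\beta\delta c(j,T)\,\omega_h/16 .$$
For $\beta\ge48\kappa_3\kappa_4L$, this slack covers the third term at all depths containing $j$. □

### 3.4 Proof of Theorem 2

Put $q=\theta W$. Let $I^*$ be an optimal collection. We may assume that $u(I^*)\le2W$ and that its cost is positive.

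Let $\eta\le1$ be a small constant depending on $\theta$. Delete the types with $\sigma_k>f(2W)$, add $\varphi(W)/\eta$ to every $\delta_k$, and prune again. Call the new function $\hat f$, and let $\sigma_k,\delta_k$ now denote its coefficients. Then $\hat f\ge f_W$ on $x\ge1$, and $\sum_km_k=O(\eta W)$.

The cost of $I^*$ under $\hat f$ is $O(1/\eta)$ times its cost under $f$. By trying powers of two, we may assume that we know an upper bound $B'$ within a factor $2$ of this cost. Put $\Lambda=\kappa_5B'/q$ for a large constant $\kappa_5$.

Start with the prices $\tau^0_j=\mu_j/u_j$. For $k=1,\dots,K$, apply the pricing algorithm for type $k$ to $\tau^{k-1}$, obtaining $\tau^k$.

*The final prices are low.* Let $T_k$ consist of $z$ and the edges of the tree of $I^*$ that carry at least $b_k$ units. In particular $T_{K+1}=\{z\}$. By (1),
$$\mu(I^*)+\sum_{k=1}^K\sigma_kc(T_k)+\sum_{k=0}^K\delta_k\sum_{j\in I^*}u_jc(j,T_{k+1})\le2B' .$$
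The function $p^*_k=\Lambda-\beta\sum_{l\ge k}\delta_lc(\cdot,T_{l+1})$ is $2\beta\delta_k$-Lipschitz. Apply Lemma 13 with $p^*_k$ and $T_k$ for each $k$, and use $v(x)\ge\Lambda-5(\Lambda-x)$. This gives
$$\sum_ju_jv\big(p^*_K(j)-\tau^K_j\big)\ge\sum_{j\in I^*}u_jv\big(p^*_0(j)-\tau^0_j\big)-O\Big(B'+\Lambda\sum_km_k\Big)\ge q\Lambda-O(B'+\eta W\Lambda).$$
For small $\eta$ and large $\kappa_5$, the last expression is at least $q\Lambda/2$. Since $v(x)\le x^+$ for $x\le\Lambda$, we obtain
$$\sum_ju_j\big(\Lambda-\tau^K_j-3\delta_Kc(j,z)\big)^+\ge q\Lambda/2 .$$

*Low prices yield a collection.* Put $V_{K+1}=\{z\}$ and $p_k=\Lambda-\sum_{l\ge k}\delta_lc(\cdot,V_{l+1})$. For $k=K,\dots,1$, apply Lemma 12 to $V_{k+1}$ and $p_k$, obtaining $V_k$ and $E_k$. Chaining the inequalities gives
$$\sum_ju_j\big(p_0(j)-\tau^0_j\big)^+-\sum_k\sigma_kc(E_k)\ge q\Lambda/2 .$$
So $I=\{j:p_0(j)>\tau^0_j\}$ has $u(I)\ge q/2$, and
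$$\mu(I)+\sum_{k=1}^K\sigma_kc(E_k)+\sum_{k=0}^K\delta_k\sum_{j\in I}u_jc(j,V_{k+1})\le\Lambda u(I).$$

We route as in [7, 21]. By [13], we can replace $E_k$ by a forest on $V_k$ of length at most $3c(E_k)$, in which every node reaches $V_{k+1}$ with stretch at most $2$. Send each $j\in I$ to the nearest node of $V_1$ on type $0$, and then through these forests in order.

Let $l_k$ be the length of the route of $j$ up to $V_{k+1}$. Then $l_k\le3l_{k-1}+2c(j,V_{k+1})$. Since $\Gamma\ge6$, it follows that $\sum_k\delta_kl_k\le4\sum_k\delta_kc(j,V_{k+1})$. So $I$ has $W$-cost at most $4\Lambda u(I)$.

Lemma 2(a) now extracts a collection with capacity in $[q/2,2W]$ and cost $O_\theta(\Lambda W)=O_\theta(B')$. □

## 4 Conclusions

Buy-at-bulk facility location with arbitrary hard capacities, splittable demands and any number of cable types has a constant-factor approximation once the capacities may be exceeded by any fixed fraction.

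We leave open whether the violation can be removed. The iteration in Section 2.5 cannot remove it, since every round leaves some demand unserved and may multiply the residual optimum by a constant. The method of [22] avoids any violation for one cable type. Combining it with Lemma 3 and Theorem 2 is a natural next step.
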